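# Optimality of Thompson Sampling with Improper Priors for Exponential and Location–Scale Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) is often run with a noninformative prior, and such priors are usually improper. Whether TS then attains the asymptotic regret lower bound has been studied one model at a time, mostly through closed-form posteriors. We give a necessary and sufficient condition that applies to every prior of full support, in all exponential families and all log-concave location–scale families. It follows from two-sided bounds on the regret in excess of the lower bound. Under a mild support condition, a prior is optimal for all reward criteria exactly when the posterior after the initial plays passes one tail test. In location–scale families the prior $\sigma^{-\beta}$ is optimal if and only if $\beta<1$, whatever the log-concave base density, and we find the order of the regret for every other $\beta$. We also show that the Jeffreys prior is suboptimal for exponentially distributed rewards, contrary to a widely used theorem, and compute its exact regret constant. Finally, a small amount of forced exploration repairs all of these power priors.

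## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly chooses one of several unknown distributions and receives a sample from it. Lai and Robbins (1985) and Burnetas and Katehakis (1996) gave an explicit logarithmic lower bound on the regret of any policy that learns quickly on every instance. A policy matching this bound is called asymptotically optimal.

Thompson sampling (Thompson, 1933) draws a parameter from the posterior of each arm and plays the arm with the best draw. It is asymptotically optimal for Bernoulli rewards (Kaufmann et al., 2012; Agrawal and Goyal, 2013) and, with Dirichlet weights, for bounded rewards (Riou and Honda, 2020). Korda et al. (2013) stated the same result for the Jeffreys prior in one-dimensional exponential families.

With two unknown parameters the prior is known to matter. Honda and Takemura (2014) showed that the Jeffreys and reference priors fail for Gaussian rewards with unknown variance, while the uniform prior succeeds. Lee et al. (2023) found that the prior $\alpha^{-k}/\kappa$ for Pareto rewards succeeds for integers $k\ge2$ and fails for $k\le1$, and they repaired the cases $k=0,1$ by truncation. Lee et al. (2024) treated uniform rewards and asked whether some prior works across models. These analyses use explicit posteriors, so they do not decide what happens for a new model or a new prior.

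This paper gives a general answer. The contributions are as follows.

- We bound the excess regret of TS from both sides by a delay that depends only on the optimal arm. This yields an exact criterion for optimality (Theorem 1).
- We show that the first posterior controls the whole delay, which reduces the criterion to one finite-dimensional integral (Theorem 2).
- We evaluate the criterion in terms of prior mass (Theorems 3 and 4). The Gaussian, Pareto and uniform thresholds turn out to be the same threshold.
- We disprove the general optimality of the Jeffreys prior in one dimension (Theorem 5), and give a repair that does not depend on the model (Theorem 6).

Section 2 describes the models, and Section 3 defines the policy and the delay. Section 4 states the results and Section 5 applies them to standard priors. Section 6 outlines the proofs, which are completed in the appendices.

## 2 Preliminaries

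### 2.1 Notations

We consider two classes of models $(p_\theta)_{\theta\in\Theta}$.

**(E)** Minimal exponential families $p_\theta(x)=\exp(\theta\cdot\phi(x)-\psi(\theta))$, where $\Theta\subset\mathbb R^d$ is the interior of the natural parameter space.

**(L)** The laws of $X=\xi+\sigma Y$, or of $X=e^{\xi+\sigma Y}$, where $\xi\in\mathbb R$, $\sigma>0$ and $Y$ has a log-concave density $f$. In the second case likelihoods are written for $\log X$. In the coordinates $\theta=(u,v)=(1/\sigma,\xi/\sigma)$ we have $p_\theta(x)=uf(ux-v)$.

Class (L) contains the Gaussian, uniform, Laplace, logistic, Gumbel, Pareto, Weibull, Fréchet and log-normal models. We use the standard fact that $f(x)\le Ce^{-c|x|}$.

In both classes $\Theta$ is open and convex, and $\theta\mapsto p_\theta$ is injective and continuous in total variation. Moreover, $\log p_\theta(x)\in[-\infty,\infty)$ is concave in $\theta$ (for (L), compare Pratt, 1981).

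A model is **pointed** if it is in (L), or if it is in (E) and the closed convex support of $\phi(X)$ contains no line. The multinomial, Poisson, gamma, beta, Dirichlet and Wishart families are pointed. So is the Gaussian family with unknown mean and covariance, but not the one with known variance.

A **reward criterion** is a continuous function $\mu:\Theta\to(-\infty,\infty]$. The main example is the mean of $X$. An **instance** consists of $K\ge2$ parameters $\theta_a$ with finite $\mu_a=\mu(\theta_a)$, where arm 1 is the unique best arm. Let $\Delta_a=\mu_1-\mu_a$, with smallest and largest positive values $\Delta_{\min}$ and $\Delta_{\max}$. If $j(t)$ is the arm played in round $t$, the regret is
$$\mathrm{Reg}(T)=\sum_{t\le T}\Delta_{j(t)}.$$
We write $N_a(t)$ for the number of plays of arm $a$ before round $t$. Positive constants $c,C$ may change between lines, but never depend on the sample, its size, or $T$.

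### 2.2 Asymptotic lower bound

Write $\mathrm{KL}(\theta,\lambda)=\mathbb E_\theta\log(p_\theta/p_\lambda)$. The coefficient of $\log T$ in the bound of Burnetas and Katehakis is
$$C^*=\sum_{a\ne1}\frac{\Delta_a}{\mathrm{KL}_{\inf}(\theta_a,\mu_1)},\qquad \mathrm{KL}_{\inf}(\theta,y)=\inf_{\mu(\lambda)>y}\mathrm{KL}(\theta,\lambda).$$
The function $\mathrm{KL}(\theta,\cdot)$ is convex and lower semicontinuous, and vanishes only at $\theta$. Its infimum over any closed set missing $\theta$ is therefore positive, and $C^*<\infty$.

A policy is **optimal** at an instance if $\mathbb E[\mathrm{Reg}(T)]/\log T\to C^*$. The instance is **regular** if each $\mathrm{KL}_{\inf}(\theta_a,\cdot)$, $a\neq 1$, is left-continuous at $\mu_1$. All instances are regular when $d=1$ and $\mu$ is increasing, strictly so where finite. The same holds for the mean in class (L) (Appendix A).

### 2.3 Relation with other general analyses

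Baudry et al. (2023) analyze a modified sampling rule under conditions on its sampling probabilities. Jaiswal et al. (2023) obtain regret bounds for fractional posteriors. The preprint arXiv:2612.15875 characterizes the models in which *some* policy attains $C^*$. Our question concerns unmodified TS with a given prior. Fan and Glynn (2024) showed that optimal policies can have nearly Cauchy regret tails, and the borderline failures below arise from tails of this order.

## 3 Thompson sampling and improper priors

### 3.1 Sampling procedure

A **prior** is a Borel measure $\pi$ on $\Theta$ that is finite on compact sets and positive on nonempty open sets. For a sample from $p_\theta$ and a finite index set $I$, put
$$L_I(\lambda)=\prod_{i\in I}p_\lambda(X_i),\qquad Z_I(\lambda)=\frac{L_I(\lambda)}{L_I(\theta)},\qquad Z_I(F)=\int_FZ_I(\lambda)\,\pi(d\lambda).$$
The subscript $n$ stands for $I=\{1,\dots,n\}$, and the posterior is $\Pi_n(F)=Z_n(F)/Z_n(\Theta)$. For $I\subset J$,
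$$\mathbb E_\theta[Z_J(F)\mid X_I]\le Z_I(F).\tag{1}$$
This remains true when $Z_I(F)$ is not integrable, a fact used in sequential analysis by Robbins and Siegmund (1970) and Wang and Ramdas (2023).

We fix $n_0\ge1$ such that $Z_{n_0}(\Theta)<\infty$ almost surely under every $\theta$. By (1), all later posteriors are then proper.

TS first plays each arm $n_0$ times. In every later round it draws $\tilde\theta_a$ from the posterior $\Pi_{a,N_a(t)}$ of arm $a$, independently across arms. It then plays a maximizer of the *draws* $\mu(\tilde\theta_a)$, with arbitrary tie-breaking.

The variant **TS-F** plays an arm with $N_a(t)<(\log t)^{2/3}$ whenever one exists, and otherwise follows TS.

### 3.2 Interpretation of the posterior odds

For $y<\mu(\theta)$, define
$$q_n(y)=\Pi_n(\mu>y),\qquad \omega_n(y)=\frac{1-q_n(y)}{q_n(y)},\qquad W_y=\sum_{n\ge n_0}\omega_n(y).$$
If its rivals always drew the value $y$, an arm with $n$ samples would wait $\omega_n(y)$ rounds on average. We define the **delay** and the **initial delay** by
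$$D_\theta(T,y)=\mathbb E_\theta\min\{T,W_y\},\qquad S_\theta(T,A)=\mathbb E_\theta\min\{T,1/\Pi_{n_0}(A)\}.$$
Keeping only the first term of $W_y$ gives
$$S_\theta(T,\{\mu>y\})\le1+D_\theta(T,y).\tag{2}$$

## 4 Main results

Unless stated otherwise, the model is any member of (E) or (L), and the prior and reward criterion are arbitrary.

**Theorem 1.** *Take a regular instance, and levels $y_-<\min_a\mu_a$ and $\max_{a\ne1}\mu_a<y_+<\mu_1$. Under TS,*
$$c\,D_{\theta_1}(T,y_-)-o(\log T)\ \le\ \mathbb E[\mathrm{Reg}(T)]-C^*\log T\ \le\ \Delta_{\max}D_{\theta_1}(T,y_+)+o(\log T).$$
*Consequently, if all instances are regular, TS is optimal at all of them if and only if $D_\theta(T,y)=o(\log T)$ whenever $y<\mu(\theta)<\infty$.*

The delay involves infinitely many posteriors. The next theorem shows that the first one controls the rest.

**Theorem 2.** *Let $y<\mu(\theta)$.*

*(a) In every model, $D_\theta(T,y)\le C+C\,\mathbb E_\theta\min\{T,Z_{n_0}(\{\mu\le y\})\}$.*

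*(b) In a pointed model, $D_\theta(T,y)\le C\,S_\theta(T,B)$ for some neighborhood $B$ of $\theta$. Moreover, TS is optimal at every regular instance of every reward criterion if and only if*
$$\mathbb E_\theta\min\Big\{T,\frac1{\Pi_{n_0}(B)}\Big\}=o(\log T)\quad\text{for every }\theta\text{ and every neighborhood }B\text{ of }\theta.\tag{$\star$}$$

Since $\mathbb E_\theta Z_{n_0}(F)\le\pi(F)$, part (a) shows that only improper priors can fail. Like a noninformative prior itself, condition $(\star)$ does not refer to the reward criterion.

The next two theorems express the criterion through the growth of prior mass. Let $\mathrm{Bh}(\lambda,\theta)=-\log\int\sqrt{p_\lambda p_\theta}$.

**Theorem 3.** *Consider a model in (E).*

*(a) Suppose it is pointed. Then $(\star)$ holds if $\int(\mathbb E_\lambda e^{-\delta|\phi(X)|})^{n_0}\pi(d\lambda)<\infty$ for all $\delta>0$. It holds only if, for all $\theta$ and $R$,*
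$$\pi\{\lambda:\ \mathbb E_\lambda|\phi(X)|\le R,\ \mathrm{KL}(\lambda,\theta)\le r\}=o(r)\qquad(r\to\infty).$$

*(b) Suppose $d=1$ and $\mu$ is increasing, strictly so where finite. TS is optimal at all instances if $\pi\{\lambda<\theta:\mathrm{Bh}(\lambda,\theta)\le r\}=o(r)$ for all $\theta$. When $\phi$ is bounded below, this optimality requires $\pi\{\lambda<\theta:\mathrm{KL}(\lambda,\theta)\le r\}=o(r)$ whenever $\mu(\theta)<\infty$.*

**Theorem 4.** *Consider a model in (L) with the mean as criterion, a prior $h(\sigma)\,d\xi\,d\sigma$, and $n_0\ge2$. TS is optimal at all instances if and only if*
$$\int_s^1h(\sigma)\,d\sigma=o(\log(1/s))\qquad(s\downarrow0).$$
*In particular, let $h(\sigma)=\sigma^{-\beta}$ with $n_0+\beta>2$. Then TS is optimal at all instances exactly when $\beta<1$. At every instance with $\mathbb P_{\theta_1}(X<\min_a\mu_a)>0$,*
$$\mathbb E[\mathrm{Reg}(T)]-C^*\log T\asymp\begin{cases}\log T,&\beta=1,\\ T^{(\beta-1)/(n_0+\beta-2)},&\beta>1.\end{cases}$$

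The upper bound in Theorem 1 can give the exact constant, as the following case shows.

**Theorem 5.** *Consider two exponential distributions with means $\mu_1>\mu_2$, and let $\rho=\mu_2/\mu_1$. With the mean as criterion, TS with the Jeffreys prior satisfies*
$$\lim_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}=\frac{\mu_1-\mu_2}{\rho-1-\log\rho}+\mu_1\rho^{\,n_0}.$$

The first term is $C^*$. The main theorem of Korda et al. (2013) is therefore false in its stated generality, and no fixed number of initial plays restores it. The mechanism is visible for $n_0=1$. The first reward of the best arm falls below a small $x$ with probability about $x/\mu_1$, and a reward $x$ causes a wait of about $\mu_2/x$ rounds. Truncated at $T$, this wait has mean of order $\log T$.

**Theorem 6.** *Suppose that for every $\theta$ there is $\gamma>0$ with $\mathbb E_\theta[Z_{n_0}(\Theta)^\gamma]<\infty$. Then TS-F is optimal at every regular instance. The hypothesis holds for every prior $\sigma^{-\beta}$ in Theorem 4 and for the prior in Theorem 5.*

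## 5 Examples

**The Jeffreys prior.** In one dimension this prior is $\sqrt{\psi''(\theta)}\,d\theta$. In the first three rows below, the two masses in Theorem 3(b) have the same order, so that theorem decides the question. The last row follows from Theorem 4.

| Model | Prior mass within divergence $r$ | TS |
|---|---|---|
| Bernoulli, Poisson, geometric | bounded | optimal |
| Gaussian with known variance; inverse Gaussian with known shape | $\asymp\sqrt r$ | optimal |
| Gamma or Weibull with known shape; Pareto with known scale | $\asymp r$ | not optimal |
| Any model in (L), with the prior $\sigma^{-2}$ | exponential in $r$ | regret $\asymp T^{1/n_0}$ on the instances of Theorem 4 |

For example, the inverse Gaussian has $\psi(\lambda)\propto-|\lambda|^{1/2}$. As $\lambda\to-\infty$, both divergences grow like $|\lambda|^{1/2}$ and the mass like $|\lambda|^{1/4}$. In the third row all three quantities grow like $\log|\lambda|$.

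**Pareto rewards.** Here $Y$ is standard exponential, $\xi=\log\kappa$ and $\sigma=1/\alpha$. The prior $\alpha^{-k}/\kappa$ of Lee et al. (2023) corresponds to $\beta=2-k$, so their dichotomy is the threshold $\beta=1$. Their $\sqrt T$ lower bound for $k=0$ and $n_0=2$ has the right order. Their optimality proof invokes a bound of Korda et al. (2013), which Theorem 4 does not use.

**Other invariant priors.** The parallel priors of Takeuchi and Amari (2005) are invariant under reparametrization. In natural coordinates they are $(\det\nabla^2\psi)^s\,d\theta$, and $s=1/2$ gives the Jeffreys prior. No choice of $s$ works for all exponential families. For $s\le1/2$, Theorem 3(b) shows failure for exponential rewards. For $s>1/2$, take the gamma family with unknown shape $k$ and rate $\tau$. The posterior contains the factor $\tau^{nk-2s}$ near $\tau=0$. It is not integrable for small $k$, so the posterior is improper for every $n$.

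## 6 Proof outline

The first lemma collects what we need about the likelihood. Parts (i) and (ii) hold for every sample.

**Lemma 7.**

*(i) Let $Q\subset G\subset\Theta$ with $Q$ compact and $G$ open, and let $\epsilon>0$. Then $\int_GL_n\,d\pi\ge ce^{-\epsilon n}\sup_QL_n$.*

*(ii) For every compact $Q_0$ there are $\eta>0$ and a compact $Q_1\supset Q_0$ such that, for all $\theta'\in Q_0$ with $L_n(\theta')>0$,*
$$\sup_{Q_1}L_n\le e^{\eta n}L_n(\theta')\quad\Longrightarrow\quad\sup_{\Theta\setminus Q_1}L_n\le e^{-\eta n}L_n(\theta').$$

*(iii) If $F$ is closed and $0<k<\inf_F\mathrm{KL}(\theta,\cdot)$, then $\mathbb P_\theta(\sup_{\lambda\in F}Z_n(\lambda)>e^{-kn})\le Ce^{-cn}$.*

*(iv) Let the model be pointed. For every $\theta$ and $\epsilon>0$ there are a neighborhood $B$ of $\theta$ and a nonempty open set $B'$ within distance $\epsilon$ of $\theta$ such that $p_{\lambda'}\ge e^{-\epsilon}p_\lambda$ for all $\lambda\in B$ and $\lambda'\in B'$.*

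The second lemma, in the tradition of Schwartz (1965), shows that the prior does not affect the typical rate of learning. It produces the term $C^*\log T$.

**Lemma 8.**

*(a) If $F$ is closed and $0<k<\inf_F\mathrm{KL}(\theta,\cdot)$, then $\mathbb P_\theta(\Pi_n(F)>e^{-kn})\le Ce^{-cn}$.*

*(b) If $G$ is open and $k>\inf_G\mathrm{KL}(\theta,\cdot)$, then $\inf_{n\ge n_0}e^{kn}\Pi_n(G)>0$ almost surely.*

Lemma 8 cannot bound the delay, which is driven by rare samples with very large odds. These are handled by the next lemma. The idea is that if a sample supports a distant parameter, concavity forces it to prefer some point near $\theta$ to $\theta$ itself by an exponential factor. That point lies in $\{\mu>y\}$ and reduces the odds by the same factor.

**Lemma 9.** *Let $y<\mu(\theta)$ and $F=\{\mu\le y\}$. There are a neighborhood $Q_0$ of $\theta$, a constant $c_0>0$, and variables $R_n\ge0$ with $\sum_n\mathbb E_\theta R_n<\infty$, such that for all $\theta'\in Q_0$ with $L_n(\theta')>0$,*
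$$\omega_n(y)\le R_n+Ce^{-c_0n}\sum_{J\in\mathcal J_n}\int_F\frac{L_J(\lambda)}{L_J(\theta')}\,\pi(d\lambda).$$
*Here $\mathcal J_n$ consists of $\{1,\dots,n\}$ and, when $n\ge2n_0$, also of its odd part and its even part.*

Conditioning on the first $n_0$ indices of each $J$ then sums the entire series $W_y$, which gives Theorem 2. The upper bound in Theorem 1 refines the odds argument of Agrawal and Goyal (2013). The lower bound extends the waiting-time argument of Honda and Takemura (2014) to all sample sizes and to rivals that are also being learned.

## 7 Conclusion

In exponential and log-concave location–scale families, TS is optimal exactly when its delay is $o(\log T)$. In pointed models the initial posterior controls this delay. Where the criterion is explicit, the boundary between success and failure is linear growth of prior mass in the divergence from the truth. The reference prior in location–scale families and the Jeffreys prior for exponential rewards lie on this boundary, and both fail.

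The results are asymptotic and do not cover non-concave log-likelihoods. For one fixed reward criterion, the exact condition is that of Theorem 1. We have proved $(\star)$ necessary only when all criteria are considered.

## Appendix A. Proof of Lemma 7

Write $\ell=n^{-1}\log L_n$, which is concave.

### A.1 Class (E)

Here $\ell(\lambda)=\lambda\cdot\bar\phi-\psi(\lambda)$, where $\bar\phi$ is the sample mean of $\phi$.

(i) Choose $\delta$ so small that the closed $\delta$-ball around each $\lambda\in Q$ lies in $G$, and $\psi$ varies by at most $\epsilon$ on it. On the half-ball where $(\lambda'-\lambda)\cdot\bar\phi\ge0$ we have $\ell(\lambda')\ge\ell(\lambda)-\epsilon$. This half-ball contains a ball of radius $\delta/2$. By compactness and full support, the prior masses of such balls are bounded below.

(ii) Let $Q_1\subset\Theta$ be the closed $\delta$-neighborhood of $Q_0$. The Hessian of $\psi$ is uniformly positive definite on $Q_1$. Hence there is $\eta>0$ such that, whenever $|\lambda-\theta'|=\delta$,
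$$\ell(\lambda)+\ell(\theta')\le2\ell\big((\lambda+\theta')/2\big)-3\eta.$$
The hypothesis gives $\ell(\lambda)\le\ell(\theta')-\eta$ on this sphere. Concavity extends the bound to its exterior.

(iii) We have
$$n^{-1}\log Z_n(\lambda)=(\lambda-\theta)\cdot(\bar\phi-\nabla\psi(\theta))-\mathrm{KL}(\theta,\lambda).$$
By convexity, $|\lambda-\theta|\le C(1+\mathrm{KL}(\theta,\lambda))$. So the right side is at most $-k$ on $F$ once $|\bar\phi-\nabla\psi(\theta)|$ is below a small constant. Chernoff's bound finishes the proof.

(iv) A closed convex set without lines has a pointed recession cone. There is therefore a unit vector $\mathbf e$ such that, on the support,
$$\mathbf e\cdot\phi\ge c|\phi|-C.\tag{3}$$
If $|\lambda'-\lambda-s\mathbf e|\le cs$, then $(\lambda'-\lambda)\cdot\phi\ge-Cs$. Take $s$ small, and let $B$ and $B'$ be the balls of radius $cs/2$ around $\theta$ and $\theta+s\mathbf e$.

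### A.2 Class (L)

Fix a nondegenerate compact interval $J_0$ in the interior of the support of $f$ and to the left of $\mathbb EY$. For $\lambda=(u,v)$, $s\in(0,1)$ and $z\in J_0$, put $\lambda^{s,z}=(1-s)\lambda-(0,sz)$. Log-concavity gives
$$p_{\lambda^{s,z}}\ \ge\ (1-s)(uf(z))^s\,p_\lambda^{1-s}\ \ge\ (1-s)\Big(\frac{f(z)}{\sup f}\Big)^sp_\lambda.\tag{4}$$

(iv) and (i). The pairs $(\lambda,\lambda^{s,z})$ with $0<s<s_0$ and $z$ interior to $J_0$ form an open subset of $\Theta^2$. Taking $s_0$ small proves (iv). For (i), cover $Q$ by finitely many sets $B$ whose partners $B'$ lie in $G$.

(ii) An affine change of the data moves $\theta'$ to $(1,0)$. Let $\eta=1/50$ and $Q=[1/2,2]\times[-R,R]$, with $R$ large. Suppose that $\ell\le\ell(1,0)+\eta$ on $Q$. The first inequality in (4), with $s=1/2$, gives
$$\ell(1,0)+\eta\ge-\log2+\tfrac12\log f(z)+\tfrac12\ell(1,0).$$
Thus $\ell(1,0)\ge-C$, with $C$ independent of $R$.

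Let $(u,v)\in Q$ satisfy $\ell(u,v)\ge\ell(1,0)-\eta$. Since $\ell-\log u$ is concave, comparison at the midpoint of $(u,v)$ and $(1,0)$ gives
$$\log\frac{1+u}{2\sqrt u}\le\frac{3\eta}2,$$
which forces $1/2<u<2$. Since $\log f(x)\le C-c|x|$, the sample averages of $|X_i|$ and $|uX_i-v|$ are bounded. Hence $|v|\le C$, again independently of $R$.

For large $R$ it follows that $\ell<\ell(1,0)-\eta$ on $\partial Q$, and by concavity outside $Q$. Let $Q_1$ be the union, over $\theta'\in Q_0$, of the images of $Q$ in the original coordinates. This set is compact.

(iii) As $\lambda$ leaves compact sets, $\int\min(p_\theta,p_\lambda)\to0$. So $\mathrm{KL}(\theta,\cdot)$ has compact sublevel sets. Choose a compact rectangle $Q$ containing $\{\mathrm{KL}(\theta,\cdot)\le k\}$ in its interior. By concavity it suffices to treat the compact set $(F\cap Q)\cup\partial Q$. On it, $\mathrm{KL}(\theta,\cdot)>k+2\epsilon$ for some $\epsilon>0$.

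By (iv) and lower semicontinuity, this set is covered by finitely many neighborhoods $B$, each with a point $\lambda'$ such that
$$\sup_{\lambda\in B}Z_n(\lambda)\le e^{\epsilon n}Z_n(\lambda'),\qquad \mathrm{KL}(\theta,\lambda')>k+2\epsilon.$$
Markov's inequality gives
$$\mathbb P_\theta\big(Z_n(\lambda')>e^{-(k+\epsilon)n}\big)\le\Big(e^{s(k+\epsilon)}\int p_{\lambda'}^sp_\theta^{1-s}\Big)^n.$$
The base is below one for small $s$, because $-s^{-1}\log\int p_{\lambda'}^sp_\theta^{1-s}\to\mathrm{KL}(\theta,\lambda')$ as $s\downarrow0$. ∎

**The mean in class (L).** The mean is $\xi+\sigma\mathbb EY$ or $e^\xi\,\mathbb Ee^{\sigma Y}$. The latter is finite on an open set, because integrable log-concave functions have exponential tails. It is therefore continuous into $(0,\infty]$.

Suppose the left limit of $\mathrm{KL}_{\inf}(\theta_a,\cdot)$ at $\mu_1$ is finite. By compactness of sublevel sets, it is attained at some $\lambda$ with $\mu(\lambda)\ge\mu_1$. Passing to $\lambda^{s,z}$ adds $\frac{s}{1-s}\sigma(Y-z)$ to $\xi+\sigma Y$. Since $z<\mathbb EY$, this strictly increases a finite mean. In the exponential case, use Jensen's inequality under the law tilted by $e^{\sigma Y}$. By (4) the divergence increases by at most $O(s)$, so every instance is regular.

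## Appendix B. Proof of Lemma 8

We control the improper prior through one typical block of observations, as Korda et al. (2013) do with one typical observation. Split the sample into $\lfloor n/n_0\rfloor$ disjoint blocks of size $n_0$. Let $\mathcal E$ be the event that $Z_I(\Theta)\le x$ for some block $I$. Independence and (1) give
$$\mathbb P_\theta(\mathcal E^c)=\mathbb P_\theta(Z_{n_0}(\Theta)>x)^{\lfloor n/n_0\rfloor},\qquad \mathbb E_\theta[Z_n(\Theta)\mathbf 1_{\mathcal E}]\le nx.\tag{5}$$
Fixing a large $x$ and applying Markov's inequality gives, for every $\epsilon>0$,
$$\mathbb P_\theta(Z_n(\Theta)>e^{\epsilon n})\le Ce^{-cn}.\tag{6}$$

(a) Choose $k'<\inf_F\mathrm{KL}(\theta,\cdot)$, an integer $m$, and $\epsilon>0$ with $(1-1/m)k'-2\epsilon>k$. Partition the sample into nearly equal groups $J_1,\dots,J_m$. The arithmetic–geometric mean inequality gives
$$Z_n(F)\le\Big(\sup_{\lambda\in F}Z_n(\lambda)\Big)^{1-1/m}\frac1m\sum_{i=1}^mZ_{J_i}(\Theta).$$
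Bound the two factors by Lemma 7(iii) and (6). Then divide by $Z_n(\Theta)\ge ce^{-\epsilon n}$, which follows from Lemma 7(i).

(b) Choose $\lambda\in G$ and $\epsilon>0$ with $\mathrm{KL}(\theta,\lambda)<k-2\epsilon$. By Lemma 7(i), $Z_n(G)\ge ce^{-\epsilon n}Z_n(\lambda)>0$ almost surely. The strong law gives $n^{-1}\log Z_n(\lambda)\to-\mathrm{KL}(\theta,\lambda)$. By (6) and Borel–Cantelli, $Z_n(\Theta)\le e^{\epsilon n}$ eventually. ∎

For $y<\mu(\theta)$, part (a) implies $\mathbb P_\theta(\omega_n(y)>e^{-cn})\le Ce^{-cn}$. Therefore
$$W_y<\infty\ \text{a.s.},\qquad\sum_n\mathbb E_\theta\min\{1,\omega_n\}<\infty,\qquad\mathbb E_\theta\min\Big\{T,\sum_{n>T/2}\omega_n\Big\}=O(1).\tag{7}$$

## Appendix C. Proof of Lemma 9

Take closed balls $Q_0\subset Q\subset\{\mu>y\}$ centered at $\theta$, the second with twice the radius of the first. Let $\eta$ and $Q_1$ be given by Lemma 7(ii). Choose $s\in(0,1/2)$ such that $(1-s)\theta'+s\lambda\in Q$ for all $\theta'\in Q_0$ and $\lambda\in Q_1$. With $\bar L=\sup_QL_n$, concavity gives
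$$\bar L\ge L_n(\theta')^{1-s}L_n(\lambda)^s\qquad(\theta'\in Q_0,\ \lambda\in Q_1).\tag{8}$$
By Lemma 7(i), for any $\epsilon>0$,
$$\omega_n(y)\le Ce^{\epsilon n}\int_F\frac{L_n(\lambda)}{\bar L}\,\pi(d\lambda).\tag{9}$$

Let $R_n$ be the contribution of $F\cap Q_1$ to (9). On this set, (8) with base point $\theta$ bounds the integrand by $Z_n(\lambda)^{1-s}$. Its expectation is $(\int p_\lambda^{1-s}p_\theta^s)^n$. This is at most $e^{-c_1n}$ uniformly, because $F\cap Q_1$ is compact and misses $\theta$. Hence $\sum_n\mathbb E_\theta R_n<\infty$ if $\epsilon<c_1$.

Now let $\lambda\notin Q_1$, and write $r_J=L_J(\lambda)/L_J(\theta')$. If $\sup_{Q_1}L_n>e^{\eta n}L_n(\theta')$, then (8) gives
$$L_n(\lambda)/\bar L\le e^{-s\eta n}r_n.$$
Otherwise Lemma 7(ii) gives $r_n\le e^{-\eta n}$, so
$$L_n(\lambda)/\bar L\le r_n\le e^{-\eta n/2}\sqrt{r_n}\le e^{-\eta n/2}(r_{\rm odd}+r_{\rm even}).$$
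For $n<2n_0$, use $L_n(\lambda)/\bar L\le r_n$ and enlarge $C$. Taking $\epsilon<\min\{c_1,s\eta/2\}$ proves the lemma with $c_0=s\eta/2$. ∎

## Appendix D. Proof of Theorem 1

Generate the infinite observation sequences of all arms in advance, and denote them by $\mathcal X$. Counts of rounds in this appendix exclude the initial plays, which cost $O(1)$.

### D.1 Upper bound

For $y<\mu_1$, let $M_y$ be the total number of rounds in which every draw is at most $y$. Condition on $\mathcal X$ and the past, and suppose $N_1(t)=n$. Let $p$ be the probability that all rivals of arm 1 draw at most $y$. The round counts toward $M_y$ with probability $p(1-q_n)$, and arm 1 is played with probability at least $pq_n$. Arm 1 is played at most once at each count $n$. Hence the rounds at count $n$ contribute at most $\omega_n(y)$ in conditional expectation, and
$$\mathbb E[M_y\mid\mathcal X]\le W_y.$$
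Thus $M_y<\infty$ almost surely, and $\mathbb E\min\{T,M_y\}\le D_{\theta_1}(T,y)$.

For $y>\mu_a$, let $U_{a,y}(T)$ count the rounds up to $T$ in which arm $a$ is played with a draw above $y$. Fix $0<k<\inf_{\mu\ge y}\mathrm{KL}(\theta_a,\cdot)$, and call a count $n$ bad if $\Pi_{a,n}(\mu\ge y)>e^{-kn}$. By Lemma 8(a), the expected number of bad counts is finite. At any other count $n\ge(\log T)/k$, a draw above $y$ has probability at most $1/T$. Therefore
$$U_{a,y}(T)\le\frac{\log T}k+V_T,\qquad V_T\ge0,\quad\mathbb EV_T\le C.\tag{10}$$

Fix $y'\in(y_+,\mu_1)$, and classify the suboptimal plays by the winning draw.

- Draws at most $y_+$ cost at most $\Delta_{\max}D_{\theta_1}(T,y_+)$ in expectation.
- For arm $a$, draws in $(y_+,y']$ number at most $\min\{M_{y'},U_{a,y_+}(T)\}\le\min\{M_{y'},C\log T\}+V_T$. By dominated convergence, the expectation is $o(\log T)$.
- Draws above $y'$ are bounded by (10) at level $y'$.

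As $y'\uparrow\mu_1$, regularity lets $k$ in the last case approach $\mathrm{KL}_{\inf}(\theta_a,\mu_1)$. This proves the upper bound.

### D.2 Lower bound

**Typical regret.** Let $a\ne1$ and $k>\mathrm{KL}_{\inf}(\theta_a,\mu_1)$. Choose $y'>\mu_1$ with $\mathrm{KL}_{\inf}(\theta_a,y')<k$. By Lemma 8 there is an almost surely positive $c(\mathcal X)$ such that, for all $n$ and all arms $b$,
$$\Pi_{a,n}(\mu>y')\ge c(\mathcal X)e^{-kn},\qquad\Pi_{b,n}(\mu<y')\ge c(\mathcal X).$$
While $N_a(t)\le(1-\epsilon)(\log T)/k$, arm $a$ is therefore played with conditional probability at least $c(\mathcal X)^KT^{\epsilon-1}$. By comparison with a binomial variable, it passes this count before $T$ with probability tending to one. With $b_T=C^*\log T$, we obtain
$$\mathbb E\min\{\mathrm{Reg}(T),b_T\}=b_T-o(\log T).\tag{11}$$

**Waiting times.** Put $y=y_-$. Episode $n$ consists of the rounds in which $N_1(t)=n$. Let $G_n$ be its number of suboptimal plays, taken to be infinite if an earlier episode never ends. Define
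$$\Gamma=\prod_{a\ne1}\prod_{m\ge n_0}\Pi_{a,m}(\mu>y).$$
This variable is positive almost surely by (7), and is independent of the observations of arm 1.

For each rival and each count, generate in advance the first draw it would make at that count during the episode. With conditional probability at least $\Gamma$, all these draws exceed $y$. Every round of the episode uses one of them: all rivals use one in the first round, and the arm just played uses one in each later round. The draws of arm 1 are independent of these. Hence, for $j\ge1$,
$$\mathbb P(G_n\ge j\mid\mathcal X,\text{earlier episodes})\ge\Gamma_n(1-q_n)^j,\qquad\text{with }\Gamma_n=\Gamma.\tag{12}$$

The next step only uses that $\Gamma_n\in[0,1]$ is a function of $\mathcal X$. By successive quantile coupling, there are variables $G_n^-\le G_n$ that are independent given $\mathcal X$ and whose tails equal the right side of (12). Their sum $G^-$ has conditional mean at most $W_y$, so it is finite almost surely.

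Let $T'=\lfloor T/2\rfloor$ and $H_T=\min\{T',\sum_{n\le T'}G_n^-\}$. By time $T$, either all episodes $n\le T'$ have ended or at least $T'$ suboptimal plays have occurred. Thus $\mathrm{Reg}(T)\ge\Delta_{\min}H_T$, and
$$(\mathrm{Reg}(T)-b_T)_+\ge\Delta_{\min}H_T-\min\{b_T,\Delta_{\min}G^-\}.$$
The last minimum has expectation $o(\log T)$. Adding (11) gives
$$\mathbb E[\mathrm{Reg}(T)]\ge C^*\log T+\Delta_{\min}\mathbb EH_T-o(\log T).\tag{13}$$

Now use $\Gamma_n=\Gamma$, and put $z=1-e^{-1/T'}\ge1/(2T')$. Since $\min\{1,x\}\ge1-e^{-x}$, the Laplace transform of the geometric law gives
$$\mathbb E[H_T\mid\mathcal X]\ge T'\Big[1-\prod_{n\le T'}\Big(1-\Gamma\frac{z\omega_n}{1+z\omega_n}\Big)\Big]\ge\frac\Gamma8\min\Big\{T',\sum_{n\le T'}\omega_n\Big\}.$$
The second step uses $\sum_n\frac{x_n}{1+x_n}\ge\frac12\min\{1,\sum_nx_n\}$ and $1-e^{-x}\ge x/2$ on $[0,1]$. By independence and (7), $\mathbb EH_T\ge cD_{\theta_1}(T,y)-C$. Together with (13), this proves the lower bound.

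**The equivalence.** Sufficiency follows from the upper bound. For necessity, fix $y<\mu(\theta)<\infty$. If $\{\mu\le y\}$ is empty, the delay is zero. Otherwise continuity provides a parameter whose criterion value lies in $(y,\mu(\theta))$. Give this parameter to all rivals of $\theta_1=\theta$, and apply the lower bound. ∎

## Appendix E. Proof of Theorem 2

Apply Lemma 9 with a point $\theta'\in Q_0$ such that $p_{\theta'}\ge e^{-c_0/2}p_\theta$. Then $\mathbb E_\theta[p_\lambda/p_{\theta'}]\le e^{c_0/2}$ for all $\lambda$.

Let $(J_n)$ be any of the three sequences of index sets in Lemma 9, and let $I$ be its first $n_0$ indices. By Tonelli's theorem,
$$\mathbb E_\theta\Big[\sum_ne^{-c_0n}\int_F\frac{L_{J_n}(\lambda)}{L_{J_n}(\theta')}\,d\pi\ \Big|\ X_I\Big]\le C\int_F\frac{L_I(\lambda)}{L_I(\theta')}\,d\pi.$$
The map $x\mapsto\min\{T,x\}$ is subadditive and concave. Conditional Jensen's inequality therefore gives
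$$D_\theta(T,y)\le C+C\,\mathbb E_\theta\min\Big\{T,\int_F\frac{L_{n_0}(\lambda)}{L_{n_0}(\theta')}\,d\pi\Big\}.\tag{14}$$

The choice $\theta'=\theta$ proves (a).

For (b), take $B$ and $B'\subset Q_0$ from Lemma 7(iv), with $\epsilon\le c_0/2$ and $B$ relatively compact. Choose $\theta'\in B'$. Then $\int_BL_{n_0}\,d\pi\le CL_{n_0}(\theta')$, so the integral in (14) is at most $C/\Pi_{n_0}(B)$. Since $S_\theta\ge1$, the stated bound follows. By Theorem 1, $(\star)$ is sufficient.

For necessity, fix $\theta$ and a neighborhood $B$ that contains the ball of radius $3\epsilon$ around $\theta$. By Lemma 7(iv), there is $\theta_0$ with $0<|\theta_0-\theta|<\epsilon$ such that $\mathrm{KL}(\lambda,\theta_0)<\infty$ for all $\lambda$ near $\theta$.

Take $\mu(\lambda)=-|\lambda-\theta_0|$ and $\theta_1=\theta$. Give all rivals a parameter $\theta_2$ near $\theta$ with $|\theta-\theta_0|<|\theta_2-\theta_0|<2\epsilon$. The function
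$$r\mapsto\inf_{|\lambda-\theta_0|<r}\mathrm{KL}(\theta_2,\lambda)$$
is finite and convex on $(0,\infty)$, so this instance is regular. Since $\{\mu>-2\epsilon\}\subset B$, inequality (2) and Theorem 1 show that optimality at this instance forces $S_\theta(T,B)=o(\log T)$. ∎

## Appendix F. Proof of Theorem 3

All samples here have size $n_0$, which we omit from the notation.

**A lower bound.** Suppose an event $\mathcal E$ and sets $A,F\subset\Theta$ satisfy $Z(A)\le C$ on $\mathcal E$, and $\mathbb P_\lambda(\mathcal E)\ge1/2$ for all $\lambda\in F$. We claim that for large $T$,
$$S_\theta(T,A)\ge c\min\Big\{\sqrt T,\ \pi\Big\{\lambda\in F:\mathrm{KL}(\lambda,\theta)\le\frac{\log T}{16n_0}\Big\}\Big\}.\tag{15}$$

Choose a measure $\pi'\le\pi$ on the set in (15) whose mass is the displayed minimum. The variable
$$Z'=\int Z(\lambda)\mathbf 1\{Z(\lambda)\le\sqrt T\}\,\pi'(d\lambda)$$
is at most $T$. Hence $\min\{T,1/\Pi(A)\}\ge cZ'\mathbf 1_{\mathcal E}$. A change of measure gives
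$$\mathbb E_\theta[Z'\mathbf 1_{\mathcal E}]=\int\mathbb P_\lambda\big(\mathcal E,\ Z(\lambda)\le\sqrt T\big)\,\pi'(d\lambda).$$
Since $\mathbb E_\lambda(\log Z(\lambda))_+\le n_0\mathrm{KL}(\lambda,\theta)+1$, Markov's inequality shows that the integrand is at least $1/4$ for large $T$. This proves (15).

**Part (a).** For necessity, apply (15) with $A$ a small ball around $\theta$, $F=\{\lambda:\mathbb E_\lambda|\phi|\le R\}$, and $\mathcal E=\{|\bar\phi|\le2R\}$.

For sufficiency, fix a neighborhood $B$ of $\theta$. Lemma 7(i) and (3) give, for small $s$ and some $\delta>0$,
$$Z(B)\ge cZ(\theta+s\mathbf e)\ge c\exp\Big(\delta\sum_i|\phi(X_i)|\Big).$$
Therefore $\mathbb E_\theta[1/\Pi(B)]\le C\int(\mathbb E_\lambda e^{-\delta|\phi|})^{n_0}\,\pi(d\lambda)<\infty$.

**Part (b), necessity.** Take $\theta'<\theta$, $A=\{\lambda>\theta'\}$ and $\mathcal E=\{\bar\phi\le\psi'(\theta)\}$. On $\mathcal E$, the contribution of $(\theta',\theta)$ to $Z(A)$ is bounded, because $\bar\phi$ is bounded below. The contribution of $\{\lambda\ge\theta\}$ increases with $\bar\phi$. It is finite at $\bar\phi=\psi'(\theta)$, because $\mathbb P_\theta(\bar\phi\ge\psi'(\theta))>0$ and the posterior is proper.

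Chernoff's bound gives $\mathbb P_\lambda(\mathcal E^c)\le e^{-n_0\mathrm{KL}(\theta,\lambda)}$, which tends to zero as $\lambda\to-\infty$. So (15) applies with $F=(-\infty,\lambda_0]$ for some $\lambda_0<\theta$. The interval $(\lambda_0,\theta)$ has finite mass. Inequality (2) and Theorem 1 finish the argument.

**Part (b), sufficiency.** Let $V(r)=\pi\{\lambda<\theta:\mathrm{Bh}(\lambda,\theta)\le r\}$. The function $\mathrm{Bh}(\lambda,\theta)$ increases continuously as $\lambda$ decreases from $\theta$. If it is bounded, then $\pi\{\lambda<\theta\}<\infty$ and Theorem 2(a) applies directly.

Otherwise choose $\lambda_j<\theta$ with $\mathrm{Bh}(\lambda_j,\theta)=j$. Markov's inequality for $\sqrt{Z(\lambda_j)}$ gives $\mathbb P_\theta(Z(\lambda_j)>e^{-j})\le e^{-j/2}$. Outside this event, concavity gives $Z(\lambda)\le e^{-j}$ for all $\lambda\le\lambda_j$. With $r=\lceil2\log T\rceil$,
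$$\mathbb E_\theta\min\{T,Z(\{\lambda<\theta\})\}\le V(r)+\sum_{j\ge r}e^{-j}V(j+1)+T\sum_{j\ge r}e^{-j/2}=o(\log T).$$
Now apply Theorems 2(a) and 1. ∎

## Appendix G. Proof of Theorem 4

Write $n=n_0$, $m=\int L_n\,d\pi$ and $H(s)=\int_{\min\{s,1\}}^1h$. Let $w$ be the range of the sample, on the logarithmic scale when $X=e^{\xi+\sigma Y}$.

The density $f$ is bounded below on an interval and above by $Ce^{-c|x|}$. Integrating out $\xi$ gives
$$c\int_{Cw}^\infty\sigma^{1-n}h(\sigma)\,d\sigma\ \le\ m\ \le\ C\int_0^\infty\sigma^{1-n}e^{-cw/\sigma}h(\sigma)\,d\sigma=:\bar m(w).\tag{16}$$
In particular, properness implies $\int_1^\infty\sigma^{1-n}h<\infty$. The image of Lebesgue measure under the map to the sample minimum $x$ and range $w$ is $n(n-1)w^{n-2}\,dx\,dw$.

**Upper bound.** For a neighborhood $B$ of $\theta$, Lemma 7(i) and (4) give $\int_BL_n\,d\pi\ge cL_n(\theta)^{1-\delta}$ for some $\delta>0$. Hence
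$$L_n(\theta)\min\{T,1/\Pi_n(B)\}\le Ce^{-c\sum_i|X_i|}\min\{T,m\},$$
and so
$$S_\theta(T,B)\le C\int_0^\infty w^{n-2}e^{-cw}\min\{T,\bar m(w)\}\,dw.$$
Fix $s\in(0,1)$. Bound the minimum by $T$ for $w\le s$ and by $\bar m(w)$ for $w>s$. Tonelli's theorem gives
$$S_\theta(T,B)\le C\Big(1+Ts^{n-1}+\int_0^1e^{-cs/\sigma}h(\sigma)\,d\sigma\Big).\tag{17}$$
The last integral equals $\int_0^\infty e^{-z}H(cs/z)\,dz$.

**Lower bound.** Let $y<\mu(\theta)$ satisfy $\mathbb P_\theta(X<y)>0$. Choose nondegenerate compact intervals $I<I'$ in the interior of the support of $p_\theta$ and to the left of $y$ (of $\log y$ in the exponential case). For small enough $\sigma_0$, every density with $\sigma\le\sigma_0$ and mean above $y$ has a mode to the right of $I'$.

For such densities, any sample in $I^n$ has at most the likelihood of any sample in $(I')^n$. Fix a sample of the latter kind for which $m<\infty$. The parameters with $\sigma>\sigma_0$ contribute at most $C\int_{\sigma_0}^\infty\sigma^{1-n}h$. Thus on $I^n$ we have $\int_{\mu>y}L_n\,d\pi\le C$, and also $L_n(\theta)\ge c$. By (16),
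$$S_\theta(T,\{\mu>y\})\ge c\int_0^cw^{n-2}\min\Big\{T,\int_s^1\mathbf 1\{\sigma\ge Cw\}\,\sigma^{1-n}h(\sigma)\,d\sigma\Big\}\,dw.$$
The inner integral is at most $M=s^{1-n}H(s)$, and $\min\{T,x\}\ge x\min\{1,T/M\}$ for $x\le M$. Integrating in $w$ first gives
$$S_\theta(T,\{\mu>y\})\ge c\min\{H(s),\,Ts^{n-1}\}.\tag{18}$$

**Conclusion.** If $H(s)=o(\log(1/s))$, then (17) with $s=1/T$ and dominated convergence give $(\star)$. Conversely, if TS is optimal at all instances, then Theorem 1, (2) and (18) with $s=T^{-1/n}$ give $H(T^{-1/n})=o(\log T)$. Since $H$ is monotone, this is the stated condition.

For $\beta=1$, these two choices of $s$ make (17) and (18) both of order $\log T$. For $\beta>1$, take $s=T^{-1/(n+\beta-2)}$ in both. Theorems 1 and 2(b), together with (2), transfer these orders to the excess regret. ∎

## Appendix H. Proof of Theorem 5

Let $F_n$ be the distribution function of the gamma law with shape $n$ and rate one. Under the Jeffreys prior, $q_n(y)=F_n(\sum_{i\le n}X_i/y)$. For arm 1 and $r=y/\mu_1\in(0,1)$,
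$$\mathbb P(q_n\le z)=F_n\big(rF_n^{-1}(z)\big),\qquad r^n\le\frac{F_n(rx)}{F_n(x)}\le r^ne^{(1-r)x}.\tag{19}$$
Thus $\mathbb P(q_n\le z)\sim r^nz$ as $z\downarrow0$. The median of $F_n$ is at most $n$, so $\mathbb P(q_n\le z)\le(re^{1-r})^nz$ for $z\le1/2$.

**Upper bound.** We have
$$D_{\theta_1}(T,y)\le\sum_{n\ge n_0}\Big(\mathbb E\min\{1,\omega_n\}+\int_1^T\mathbb P\Big(q_n\le\frac1{1+x}\Big)dx\Big).$$
Since $re^{1-r}<1$, (7) and dominated convergence give
$$\limsup_{T\to\infty}\frac{D_{\theta_1}(T,y)}{\log T}\le\sum_{n\ge n_0}r^n.$$
Apply Theorem 1 and let $y\downarrow\mu_2$. The excess constant is at most $\Delta_2\rho^{n_0}/(1-\rho)=\mu_1\rho^{n_0}$.

**Lower bound.** Fix $y\in(0,\mu_2)$ and $\delta>0$. By (7), we can choose a large integer $J$ and a small $y_0\in(0,y)$ such that
$$\Gamma'=\prod_{m\ge n_0}\Pi_{2,m}(\mu>y_0)\prod_{m\ge J}\Pi_{2,m}(\mu>y)$$
has expectation at least $1-\delta$.

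In an episode of Appendix D.2, separate the draws of the two arms at level $y_0$ during the first $J$ rounds, and at level $y$ afterwards. This proves (12) with
$$\Gamma_n=\Gamma'(1-q_n(y_0))^J.$$
By (19), $q_n(y_0)\le(y/y_0)^nq_n(y)$. For fixed $n$, integration by parts in (19) gives $\mathbb E(1-q_n)^j\sim r^n/j$ and $\mathbb E[q_n(1-q_n)^j]=O(j^{-2})$. Therefore
$$\mathbb E[\Gamma_n(1-q_n)^j]\sim\mathbb E[\Gamma']\,r^n/j\qquad(j\to\infty).$$
For each fixed $N$ and large $T$,
$$\mathbb EH_T\ge\sum_{n=n_0}^N\mathbb E\min\{T'/N,G_n^-\}\ge(1-\delta-o(1))\sum_{n=n_0}^Nr^n\log T.$$
Insert this into (13), and let $N\to\infty$, $\delta\downarrow0$ and $y\uparrow\mu_2$. ∎

## Appendix I. Proof of Theorem 6

The forced plays cost $O((\log T)^{2/3})$, and the proofs of (10) and (11) apply to the remaining rounds. It suffices to show that $\mathbb EM_y<\infty$ for each $y<\mu_1$, where $M_y$ now counts only unforced rounds.

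An unforced round with $N_1(t)=n$ satisfies $t\le T_n:=\exp(n^{3/2})$. The argument of Appendix D.1 therefore gives
$$\mathbb EM_y\le\sum_n\mathbb E\min\{T_n,\omega_n(y)\}.$$
Use Lemma 9 with $\theta'=\theta=\theta_1$, and apply (5) to each $J\in\mathcal J_n$ with $x=e^{c_0n/2}$. The moment hypothesis gives $\mathbb P(Z_{n_0}(\Theta)>x)\le Cx^{-\gamma}$. For large $n$ we obtain
$$\mathbb E\min\{T_n,\omega_n\}\le\mathbb ER_n+Cne^{-c_0n/2}+3T_n\big(Ce^{-\gamma c_0n/2}\big)^{\lfloor n/(2n_0)\rfloor}.$$
The last term is at most $3\exp(n^{3/2}-cn^2)$, so the series converges.

It remains to check the hypothesis in the two stated cases. For the prior $\sigma^{-\beta}$, (16) gives $m\le Cw^{-(n_0+\beta-2)}$. In Theorem 5, $m$ is proportional to $(\sum_{i\le n_0}X_i)^{-n_0}$. In both cases
$$\mathbb E_\theta[Z_{n_0}(\Theta)^\gamma]=\int m^\gamma L_{n_0}(\theta)^{1-\gamma}$$
is finite for small $\gamma>0$. ∎
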